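# Limits of splitting and connectivity bounds under label noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The splitting and connectivity (SC) bound of Vorontsov et al. refines the Vapnik-Chervonenkis (VC) union bound on the probability of overfitting. We determine how much this refinement can gain on noisy data. Let $L$ objects be split into equal training and test samples, and let their labels be independent, each taking either value with probability at least $\eta$. For every set $A$ of classifiers of VC-dimension $d$, at any fixed confidence level, the ratio of the VC-bound to the SC-bound is $O((100/\eta)^d)$. This holds once $L$ exceeds a constant times $\eta^{-4}\ln|A|$, for deviations up to order $\eta(L\ln|A|)^{-1/4}$. Threshold conjunctive rules attain a ratio $\Omega((6\eta)^{-d})$, so the result is sharp up to the constant in the base. In particular, on such data the SC-bound retains the logarithmic factor of the VC-bound. The reason is a general property of VC classes: under such noise, on average at least a fraction $(\eta/9)^d$ of all classifiers have inclusion-minimal error sets.

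## 1 Introduction

The VC-bound charges every classifier for its chance to overfit, whether or not a learning algorithm would select it. Vorontsov et al. (2011), building on Vorontsov (2010), reduce this charge in two ways. *Splitting* discounts a classifier whose errors include all errors of another classifier. *Connectivity* discounts a classifier that has neighbours with one additional error. The resulting SC-bound is exact for monotonic chains and lattices, where its gain over the VC-bound can grow without limit with the number of classifiers.

In those model sets one classifier is at least as good as every other on every object. We ask how much of the gain survives when the labels are noisy. We show that, at a fixed confidence level and in the range of parameters given in theorem 10, the largest possible gain is $(\Theta(1/\eta))^d$. Here $\eta$ is a lower bound on the noise rate and $d$ is the VC-dimension. The gain therefore does not grow with the sample size or with the number of classifiers. The same limit applies to a stronger bound that discards every classifier dominated on the training sample.

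The closest earlier work is by Ishkina (2018) and Ishkina and Vorontsov (2021). They compute overfitting exactly for one-dimensional threshold rules and find by comparison that the known upper bounds are loose. We know of no earlier lower bound on the SC-bound of this kind for arbitrary sets of classifiers. Later upper bounds use comparisons of error counts (Vorontsov et al., 2013) or covers (Frey and Tolstikhin, 2014). Our theorem does not apply to them. It shows that some ingredient beyond domination is necessary.

It is easy to see why connectivity alone is limited: the graph of neighbouring classifiers has average degree at most $2d$ (Haussler et al., 1994). Splitting is harder to control, since a classifier can be dominated from any distance. A classifier is undominated exactly when the objects on which it is correct form a teaching set for it. One might look for teaching sets of size $O(d)$, but Benevides et al. (2026) have announced classes in which all teaching sets have size $\Omega(d^2)$. We use random restrictions instead, as in Haussler (1995), together with an averaged form of the halving argument for teaching sets (see Kushilevitz et al., 1996). The shattering lemma of Pajor (1985) then turns the existence of one unfavourable labelling into a statement about most labellings. Kozma and Moran (2013) use that lemma in a related way to compare orientations with subgraphs.

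Section 2 fixes notation, and section 3 gives estimates for a fixed classifier. Section 4 introduces the Pareto bound and relates it to protective and prohibitive subsets. Section 5 counts undominated classifiers. The main theorem is proved in section 6, and section 7 shows that it is sharp.

## 2 Definitions and notation

Let $\mathbb X$ be a set of $L=2\ell$ objects, and let $A\subseteq\{0,1\}^{\mathbb X}$ be a set of classifiers of VC-dimension $d\ge1$. In particular, $|A|\ge2^d$. Write $\rho$ for the Hamming distance and $A|_S$ for the set of restrictions to $S\subseteq\mathbb X$. Given labels $y\in\{0,1\}^{\mathbb X}$, the *error set* of $a$ is $E_a=\{x\colon a(x)\ne y(x)\}$. Put $n(a)=|E_a|$ and $n(a,S)=|E_a\cap S|$.

**Probability of overfitting.** The training sample $X$ is a uniformly random $\ell$-subset of $\mathbb X$, and its complement $\bar X$ is the test sample. The *discrepancy* of $a$ is $\delta(a,X)=(n(a,\bar X)-n(a,X))/\ell$. An empirical risk minimizer (ERM) $\mu$ returns a classifier $\mu X$ with the fewest training errors. Its probability of overfitting is $Q_\varepsilon=\mathsf P[\delta(\mu X,X)\ge\varepsilon]$.

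**The bounds.** The protective and prohibitive subsets of Vorontsov et al. (2011, lemma 7) are
$$X_a=\{x\notin E_a\colon E_a\cup\{x\}=E_b\text{ for some }b\in A\},\qquad X'_a=\bigcup_{b\colon E_b\subseteq E_a}(E_a\setminus E_b).$$
Let $r(a)=|X'_a|$ and $P_a=\mathsf P[X_a\subseteq X,\ X'_a\subseteq\bar X]$. The right-hand sides of their bounds (4) and (7) equal
$$\mathrm{VC}_\varepsilon=\sum_{a\in A}\mathsf P[\delta(a,X)\ge\varepsilon],\qquad \mathrm{SC}_\varepsilon=\sum_{a\in A}\mathsf P[X_a\subseteq X,\ X'_a\subseteq\bar X,\ \delta(a,X)\ge\varepsilon]. \tag{1}$$
Their uniform connectivity bound uses a subset of $X'_a$, so it lies between these two. They propose $\sum_aP_a$ as a measure of looseness, whose ideal value is 1.

**Noise.** Let $0<\eta\le\frac12$. The labels are *$\eta$-noisy* if they are independent and $\eta\le\mathsf P_y[y(x)=1]\le1-\eta$ for every $x$. An example is an arbitrary target function whose values are flipped independently with probability $\eta$. The sets $\mathbb X$ and $A$ are fixed before the labels are drawn, and the sums (1) become random variables. The symbols $\mathsf P_y$ and $\mathsf E_y$ refer to the labels.

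A *$p$-random subset* contains each element independently with probability $p$. All random subsets are independent of the labels.

## 3 Estimates for a fixed classifier

For a classifier with $m$ errors, the variable $Y_m=\ell\,\delta(a,X)$ has the symmetric distribution
$$p_m(j)=\binom{m}{(m+j)/2}\binom{L-m}{(L-m-j)/2}\Big/\binom L\ell,$$
where $j\equiv m\pmod 2$ and $|j|\le\min\{m,L-m\}$. Put $W_t(m)=\mathsf P[Y_m\ge t]$. Then $W_t(m)=W_t(L-m)$ and $\mathrm{VC}_\varepsilon=\sum_aW_{\varepsilon\ell}(n(a))$. Call an integer $m$ *central* if $\eta L/2\le m\le L-\eta L/2$.

**Lemma 1** *Let $u\ge0$ be an even integer.*

*(a) For all $m$ and all $t\ge0$, $\;W_{t+u}(m)\le e^{-u^2/L}\,W_t(m)$.*

*(b) If $m$ is central and $2\sqrt L\le u\le\eta L/8$, then $W_u(m)\ge\frac14e^{-12u^2/(\eta L)}$.*

**Proof:** For $j\ge0$ in the support of $p_m$,
$$\frac{p_m(j+2)}{p_m(j)}=\frac{1-s}{1+s}\cdot\frac{1-s'}{1+s'},\qquad s=\frac{j+1}{m+1},\quad s'=\frac{j+1}{L-m+1}.$$
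This is at most $e^{-2(s+s')}\le e^{-4(j+1)/L}$. Multiplying $u/2$ consecutive ratios gives $p_m(j+u)\le e^{-u^2/L}p_m(j)$. Summing over $j\ge t$ proves (a).

When $L\ge4$, the interval $[\sqrt L,2\sqrt L]$ contains an even integer, so (a) implies
$$\mathsf P[t\le Y_m\le t+2\sqrt L]\ge\tfrac12W_t(m),\qquad t\ge0. \tag{2}$$
In particular $\mathsf P[0\le Y_m\le2\sqrt L]\ge\frac14$. Under the assumptions of (b), for $j+1\le2u$ we have $s,s'\le4u/(\eta L)\le\frac12$. The ratio above is then at least $e^{-3(s+s')}\ge e^{-24u/(\eta L)}$. Hence $p_m(j+u)\ge e^{-12u^2/(\eta L)}p_m(j)$ for $0\le j\le2\sqrt L$, and (b) follows. ■

**Lemma 2** *Let $t\ge0$, $\Delta\ge2$ and $\Delta(t+2\sqrt L)^2\le\eta^2L^2/8$. If $m,m'$ are central and $|m-m'|\le\Delta$, then $W_t(m')\ge W_t(m)/16>0$.*

**Proof:** By the symmetry $m\mapsto L-m$, assume $m'\ge m$. Put $J=t+2\sqrt L$. The hypotheses give $J\le\eta L/4$ and $\Delta\le\eta^2L/32$. In particular, $L\ge4$ and $W_t(m)>0$.

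Fix $j\in[t,J]$ of the same parity as $m$. For $m\le i\le m'-2$ of that parity,
$$\frac{p_{i+2}(j)}{p_i(j)}=\frac{(i+1)(i+2)}{(i+2)^2-j^2}\cdot\frac{(L-i)^2-j^2}{(L-i)(L-i-1)}\ge1-\frac2{\eta L}-\frac{4J^2}{\eta^2L^2}.$$
A product of at most $\Delta/2$ such ratios is at least $1-\Delta/(\eta L)-2\Delta J^2/(\eta L)^2\ge\frac12$.

If $m'-m$ is odd, one more step is needed, from $i=m'-1$. Given $Y_i=j$, an additional error falls in the test sample with probability $(L-i-j)/(2(L-i))\ge\frac14$. Thus $p_{m'}(j+1)\ge p_i(j)/4$.

In both cases, summing over $j$ gives $W_t(m')\ge\frac18\mathsf P[t\le Y_m\le J]$. Now apply (2). ■

## 4 The Pareto bound and the principle of protective and prohibitive subsets

In this section the labels are fixed. For $S\subseteq\mathbb X$, an *$S$-cell* is an equivalence class of classifiers under agreement on $S$. The cell of $a$ is *Pareto-optimal* if no set $E_b\cap S$, $b\in A$, is a proper subset of $E_a\cap S$.

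Fix an ordering of $A$ in which $n(a)$ is nonincreasing. Let $\Gamma(X)$ consist of the first member of each Pareto-optimal $X$-cell. Equivalently, $a\in\Gamma(X)$ if every $b\ne a$ that is correct on $X\setminus E_a$ agrees with $a$ on $X$ and comes after $a$. From this description, for any two samples $X$ and $X^*$,
$$a\in\Gamma(X),\quad X\setminus E_a\subseteq X^*,\quad X^*\cap E_a\subseteq X\quad\Longrightarrow\quad a\in\Gamma(X^*). \tag{3}$$
Put $\pi_a=\mathsf P[a\in\Gamma(X)]$ and define the *Pareto bound*
$$\mathrm{PB}_\varepsilon=\sum_{a\in A}\mathsf P[a\in\Gamma(X),\ \delta(a,X)\ge\varepsilon].$$

**Lemma 3** *For every ERM, $Q_\varepsilon\le\mathrm{PB}_\varepsilon\le\mathrm{SC}_\varepsilon\le\mathrm{VC}_\varepsilon$. Moreover, $\pi_a\le P_a$ for every $a$, and*
$$\mathrm{PB}_\varepsilon\ge\sum_{a\in A}\pi_aW_{\varepsilon\ell}(n(a)). \tag{4}$$

**Proof:** The cell of $\mu X$ is Pareto-optimal, and its first member has discrepancy at least that of $\mu X$. Hence $Q_\varepsilon\le\mathrm{PB}_\varepsilon$.

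Let $a\in\Gamma(X)$. An object of $X_a\cap\bar X$ would give a classifier in the same cell with more errors. An object of $X'_a\cap X$ would contradict Pareto-optimality. So $X_a\subseteq X$ and $X'_a\subseteq\bar X$, which gives $\pi_a\le P_a$ and $\mathrm{PB}_\varepsilon\le\mathrm{SC}_\varepsilon$. The inequality $\mathrm{SC}_\varepsilon\le\mathrm{VC}_\varepsilon$ holds term by term.

For (4), suppose that $s$ and $s-1$ are possible values of $n(a,X)$. Take $X$ uniform subject to $n(a,X)=s$, and exchange a random element of $X\cap E_a$ for a random element of $\bar X\setminus E_a$. The new sample is uniform subject to having $s-1$ errors. By (3), $\mathsf P[a\in\Gamma(X)\mid n(a,X)=s]$ is therefore nonincreasing in $s$. So is the indicator of $\delta(a,X)\ge\varepsilon$. Two nonincreasing functions of one random variable have nonnegative covariance, which proves (4). ■

The principle of protective and prohibitive subsets allows other subsets in (1), provided that the inclusions are necessary for $a$ to be learned. For classifiers with error rate below $\frac12$, no such choice beats the Pareto bound unless it exploits the way ties between cells are broken.

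**Proposition 4** *Let $n(a)<\ell$. Suppose that $Z_a\subseteq X$ and $Z'_a\subseteq\bar X$ whenever $a$ is the first member of an $X$-cell with the fewest training errors. Then these inclusions hold whenever $a\in\Gamma(X)$. Consequently, if the hypotheses hold for all $a\in A$, the SC-sum in (1) formed with $Z_a,Z'_a$ is at least $\mathrm{PB}_\varepsilon$.*

**Proof:** Let $a\in\Gamma(X)$ and $C=\mathbb X\setminus E_a$, so $|C|>\ell$. Given an object $x$, choose an $\ell$-set $X^*$ with
$$X\cap C\subseteq X^*\subseteq C\setminus\{x\}\ \text{ if }x\in\bar X,\qquad (X\cap C)\cup\{x\}\subseteq X^*\subseteq C\cup\{x\}\ \text{ if }x\in X.$$
By (3), $a\in\Gamma(X^*)$. A Pareto-optimal cell with at most one training error has the fewest training errors. Thus $Z_a\subseteq X^*$ and $Z'_a\cap X^*=\varnothing$. It follows that $x\notin Z_a$ if $x\in\bar X$, and $x\notin Z'_a$ if $x\in X$. ■

## 5 The number of Pareto-optimal classifiers

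Because of (4), we count with weights. Give each classifier a weight $w_a>0$ that does not depend on the labels. With sums over all $S$-cells $F$, define
$$U(S)=\sum_F\max_{a\in F}w_a,\qquad V(S)=\sum_F\min_{a\in F}w_a.$$
Let $M(S,z)$ be the part of the second sum coming from cells that are Pareto-optimal under the labelling $z$. It depends only on the labels in $S$. For unit weights, $U(S)=V(S)$ is the number of cells, and $M(S,z)$ is the number of Pareto-optimal cells.

**Random restrictions.** We use the edge bound of Haussler et al. (1994): a set of $N$ binary vectors of VC-dimension at most $d$ contains at most $dN$ unordered pairs at Hamming distance 1.

**Lemma 5** *If $T$ is a $p$-random subset of $S\subseteq\mathbb X$, $p>0$, and $X$ is the training sample, then*
$$\text{(a) }\ \mathsf E\,U(T)\ge p^dU(S);\qquad\text{(b) }\ \mathsf E\,\frac{U(S)}{U(T)}\le\Big(\frac ep\Big)^d;\qquad\text{(c) }\ \mathsf E\,\frac{U(\mathbb X)}{U(X)}\le4^d.$$

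**Proof:** Write $S\pm x$ for adding or removing an object. For $x\in S$ put $\xi_x(S)=1-U(S-x)/U(S)$. We claim that
$$0\le\xi_x(S)\le\tfrac12,\qquad\sum_{x\in S}\xi_x(S)\le d. \tag{5}$$
Give each vector of $A|_S$ the largest weight in its cell. Removing $x$ merges the disjoint pairs of vectors that differ only at $x$, and each pair loses its smaller weight. This gives the first part of (5). For the second, apply the edge bound to the vectors of weight greater than $s$ and integrate over $s>0$.

(a) Let $f(p)=\mathsf E\,U(T)$. Differentiation gives
$$pf'(p)=\mathsf E\Big[U(T)\sum_{x\in T}\xi_x(T)\Big]\le d\,f(p).$$
So $f(p)/p^d$ is nonincreasing, and $f(1)=U(S)$.

(b) Obtain $T'$ from $T$ by resampling the membership of each object independently with probability $\tau$. Let $g(\tau)=\mathsf E[U(T)/U(T')]$. Differentiating the joint law one object at a time gives
$$g'(\tau)=p(1-p)\sum_{x\in S}\mathsf E\Big[\big(U(T+x)-U(T-x)\big)\Big(\frac1{U(T'-x)}-\frac1{U(T'+x)}\Big)\Big].$$
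By (5), the expression in square brackets is at most $\xi_x(T+x)\,U(T+x)/U(T'+x)$. This quantity is independent of the event $x\in T$, which has probability $p$. Since $U(T'+x)\ge U(T')$, we obtain
$$g'(\tau)\le\mathsf E\Big[\frac{U(T)}{U(T')}\sum_{x\in T}\xi_x(T)\Big]\le d\,g(\tau).$$
As $g(0)=1$, it follows that $\mathsf E\,U(T)\cdot\mathsf E[1/U(T)]=g(1)\le e^d$. Combine this with (a).

(c) Generate $X$ by deleting uniformly random objects one at a time. A deletion from a set of size $j$ divides $U$ by $1/(1-\xi_x)\le1+2\xi_x$. The conditional mean of this factor is at most $1+2d/j\le(1+1/j)^{2d}$. The product over $j=\ell+1,\dots,L$ is $((L+1)/(\ell+1))^{2d}\le4^d$. ■

**Uniformly random labels.** A set $R$ *teaches* $a$ in a class $F$ if no other member of $F$ agrees with $a$ on $R$.

**Lemma 6** *Let $z$ be a uniformly random labelling of $T\subseteq\mathbb X$, and let $S$ be a $\frac13$-random subset of $T$. Then*
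$$\mathsf E\,M(T,z)\ge\frac{(\mathsf E\,V(S))^2}{V(T)}.$$

**Proof:** Let $R$ be a $\frac14$-random subset of $T$, independent of $S$. For nonempty $F\subseteq\{0,1\}^T$, let $\varphi(F)$ be the expected number of members that $R$ teaches in $F$.

We show by induction that $\varphi(F)\ge1/|F|$. This is clear for $|F|=1$. Otherwise some object $x$ splits $F$ into nonempty parts $F_0$ and $F_1$. Teaching within either part does not depend on whether $x\in R$, and when $x\in R$ it implies teaching in $F$. Therefore
$$\varphi(F)\ge\frac{\varphi(F_0)+\varphi(F_1)}4\ge\frac14\Big(\frac1{|F_0|}+\frac1{|F_1|}\Big)\ge\frac1{|F|}.$$

Now give each vector of $A|_T$ the smallest weight in its cell. A vector is Pareto-optimal exactly when the set on which it agrees with $z$ teaches it in $A|_T$. For each fixed vector this set is $\frac12$-random, and so is $S\cup R$.

Partition $A|_T$ into classes $F$ by agreement on $S$, and let $v_F$ be the smallest weight in $F$. If $R$ teaches a vector in its class, then $S\cup R$ teaches it in $A|_T$. By linearity of expectation and the Cauchy-Schwarz inequality,
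$$\mathsf E\,M(T,z)\ge\mathsf E\sum_F\frac{v_F}{|F|}\ge\mathsf E\,\frac{(\sum_Fv_F)^2}{\sum_Fv_F|F|}\ge\frac{\mathsf E[V(S)^2]}{V(T)}.$$
Jensen's inequality finishes the proof. ■

**From one labelling to most labellings.** The next lemma compares noisy labels on a whole sample with the maximizing labels on a random part of it.

**Lemma 7** *Let the labels be $\eta$-noisy. Fix any $X\subseteq\mathbb X$, and let $T$ be an $\eta$-random subset of $X$. Then for every real $s$,*
$$\mathsf P_y[M(X,y)\le s]\le\mathsf P\big[\max_zM(T,z)\le s\big].$$

**Proof:** First, $M(X,y)\ge M(T,y)$ whenever $T\subseteq X$. Indeed, in each Pareto-optimal $T$-cell choose $a$ with inclusion-minimal $E_a\cap X$. Any $b$ with $E_b\cap X\subseteq E_a\cap X$ must lie in the same $T$-cell, so the $X$-cell of $a$ is Pareto-optimal. The chosen $X$-cells are distinct, and passing to a subcell cannot lower the smallest weight.

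Next we prove a product-measure form of Pajor's lemma. Say that $B\subseteq\{0,1\}^X$ *shatters* $T$ if $B|_T=\{0,1\}^T$. Then
$$\mathsf P_y[y|_X\in B]\le\mathsf P[B\text{ shatters }T]. \tag{6}$$
Use induction on $|X|$, the case $X=\varnothing$ being trivial. Fix $x\in X$, and let $B_0,B_1\subseteq\{0,1\}^{X-x}$ be the two sections of $B$. Let $I_i$ be the indicator that $B_i$ shatters $T-x$. If $x\notin T$, then $B$ shatters $T$ as soon as one section shatters $T-x$. If $x\in T$, it does so when both sections do. Hence
$$\mathsf P[B\text{ shatters }T]\ge\mathsf E\big[(1-\eta)\max\{I_0,I_1\}+\eta\min\{I_0,I_1\}\big]\ge\sum_{i=0,1}\mathsf P_y[y(x)=i]\;\mathsf E\,I_i.$$
The last step uses that both label probabilities lie in $[\eta,1-\eta]$. The induction hypothesis gives (6).

Finally, take $B=\{y\colon M(X,y)\le s\}$. If $B$ shatters $T$, then every labelling $z$ of $T$ extends to some $y\in B$, and $M(T,z)\le M(X,y)\le s$. Apply (6). ■

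**Theorem 8** *Let $A$ have VC-dimension $d$, and let the labels be $\eta$-noisy. Let $N$ be the number of classifiers whose error set is inclusion-minimal. Then*
$$\mathsf E_yN\ge\Big(\frac\eta9\Big)^d|A|,\qquad\mathsf E_y\frac{|A|}N\le\Big(\frac{25}\eta\Big)^d,\qquad\mathsf E_y\frac{|A|}{\sum_aP_a}\le\Big(\frac{100}\eta\Big)^d.$$

**Proof:** Use unit weights. Lemmas 6 and 5(a) give $\max_zM(T,z)\ge9^{-d}U(T)$ for every $T$. By lemma 7, for fixed $X\subseteq\mathbb X$ the variable $M(X,y)$ stochastically dominates $9^{-d}U(T)$, where $T$ is an $\eta$-random subset of $X$. Lemma 5(a,b) now gives
$$\mathsf E_yM(X,y)\ge(\eta/9)^dU(X),\qquad\mathsf E_y\frac1{M(X,y)}\le\frac{(9e/\eta)^d}{U(X)}.$$
Taking $X=\mathbb X$ proves the first two claims, since $9e<25$.

For the third, let $X$ be the training sample. By lemma 3, $\sum_aP_a\ge\sum_a\pi_a=\mathsf E_XM(X,y)$. Apply Jensen's inequality to the reciprocal, then the last display and lemma 5(c). ■

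By Markov's inequality, the looseness $\sum_aP_a$ is at least $\beta(\eta/100)^d|A|$ with probability at least $1-\beta$. This needs no lower bound on $L$.

## 6 Lower bound on the SC-bound

The terms of the VC-bound can differ greatly in size, but by lemma 2 they vary slowly with the classifier. We first extend theorem 8 to weights of this kind.

**Lemma 9** *Let the labels be $\eta$-noisy, and suppose that $w_a\le Kw_b$ whenever $\rho(a,b)\le D$, where $D\ge0$. Then for every $\gamma>0$,*
$$\mathsf P_y\Big[\sum_a\pi_aw_a\le\gamma\sum_aw_a\Big]\le16K^2\Big(\frac{100}\eta\Big)^d\gamma+2|A|^4e^{-\eta D/6}.$$

**Proof:** Let $X$ be the training sample, $T$ an $\eta$-random subset of $X$, and $S$ a $\frac13$-random subset of $T$. Call $S$ *separating* if every $S$-cell has diameter at most $D$. In that case $V(S)\ge U(S)/K$.

The mean of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, theorem 4). Hence $S$ misses a fixed set $B$ with probability
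$$\mathsf E(1-\eta/3)^{|B\cap X|}\le(1-\eta/6)^{|B|}.$$
By a union bound over pairs of classifiers, $S$ fails to separate with probability at most $\frac12|A|^2e^{-\eta D/6}$.

Call $T$ *bad* if the conditional probability of this failure, given $T$, exceeds $\frac12 3^{-d}$. Since $3^d\le|A|^2$, Markov's inequality gives $\mathsf P[T\text{ is bad}]\le|A|^4e^{-\eta D/6}$.

If $T$ is not bad, lemma 5(a) and $U(S)\le U(T)$ give $\mathsf E[V(S)\mid T]\ge3^{-d}U(T)/(2K)$. By lemma 6 and $V(T)\le U(T)$,
$$\max_zM(T,z)\ge\frac{U(T)}{4K^2\,9^d}.$$
Lemma 5(b,c) gives $\mathsf E[U(\mathbb X)/U(T)]\le(4e/\eta)^d$. Lemma 7, averaged over $X$, and Markov's inequality therefore yield
$$\mathsf P_{X,y}[M(X,y)\le2\gamma U(\mathbb X)]\le8K^2(36e/\eta)^d\gamma+|A|^4e^{-\eta D/6}. \tag{7}$$

Finally, $U(\mathbb X)=\sum_aw_a$ and $\sum_a\pi_aw_a\ge\mathsf E_XM(X,y)$. For each $y$ in the event of the lemma, the event in (7) thus has probability at least $\frac12$ over $X$. Doubling (7) and using $36e<100$ proves the claim. ■

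For $0<\beta<1$ put
$$h=\ln\frac{4|A|}\beta,\qquad G=\frac{2^{22}}\beta\Big(\frac{100}\eta\Big)^d.$$
By Sauer's lemma, $h\le d\ln(eL/d)+\ln(4/\beta)$.

**Theorem 10 (limit of the SC-bound)** *Let $A$ have VC-dimension $d$, let the labels be $\eta$-noisy, and fix $\varepsilon$. Suppose that*
$$L\ge2^{14}h/\eta^4,\qquad0\le\varepsilon\le\tfrac13\eta\,(Lh)^{-1/4}. \tag{8}$$
*Then, with probability at least $1-\beta$ over the labels,*
$$\mathrm{VC}_\varepsilon/G\le\mathrm{PB}_\varepsilon\le\mathrm{SC}_\varepsilon\le\mathrm{VC}_\varepsilon.$$

**Proof:** Put $t=\varepsilon\ell$ and $\Delta=\sqrt{Lh}$. From (8),
$$\frac{128h}{\eta^2}\le\Delta\le\frac{\eta^2L}{128},\qquad\Delta(t+2\sqrt L)^2\le2\Delta t^2+8\Delta L\le\frac{\eta^2L^2}{18}+\frac{\eta^2L^2}{16}.$$
Thus lemma 2 applies. Define the nonrandom quantities
$$m_a=\lfloor\mathsf E_y\,n(a)\rfloor,\qquad w_a=W_t(m_a),\qquad\Sigma_t=\sum_aW_t(m_a).$$
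Since $\mathsf E_y\,n(a)\in[\eta L,L-\eta L]$, every integer within $\Delta$ of $m_a$ is central. Also $|m_a-m_b|\le\rho(a,b)$. So the weights satisfy the hypothesis of lemma 9 with $K=16$ and $D=\Delta$.

Let $\Omega$ be the event that $|n(a)-m_a|\le\Delta$ for all $a$. Hoeffding's inequality, with deviation $\Delta/\sqrt2\le\Delta-1$, shows that $\Omega$ fails with probability at most $2|A|e^{-h}=\beta/2$. On $\Omega$, lemma 2 gives
$$w_a/16\le W_t(n(a))\le16w_a\quad\text{for all }a. \tag{9}$$

Apply lemma 9 with $\gamma=256/G$. Its first term equals $\beta/4$. Since $\eta\Delta/6\ge4h$, its second term is at most $2(\beta/4)^4\le\beta/4$. Hence, with probability at least $1-\beta$, both $\Omega$ and $\sum_a\pi_aw_a>256\,\Sigma_t/G$ hold. In that case (4) and (9) give
$$\mathrm{PB}_\varepsilon>16\,\Sigma_t/G,\qquad\mathrm{VC}_\varepsilon\le16\,\Sigma_t. \tag{10}$$
Together with lemma 3, this proves the theorem. ■

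**Inversion.** A bound is used through the deviation that it certifies. Let $\varepsilon_{\rm VC}=\inf\{\varepsilon\ge0\colon\mathrm{VC}_\varepsilon\le\beta\}$, and define $\varepsilon_{\rm SC}$ and $\varepsilon_{\rm PB}$ in the same way.

**Corollary 11** *If the labels are $\eta$-noisy and $L\ge2^{15}h^3/\eta^4$, then with probability at least $1-\beta$,*
$$\varepsilon_{\rm VC}-3\sqrt{\frac{\ln G}L}\le\varepsilon_{\rm PB}\le\varepsilon_{\rm SC}\le\varepsilon_{\rm VC}.$$
*If $d,\eta,\beta$ are fixed and $|A|\to\infty$, then on the same event $\varepsilon_{\rm VC}\ge\frac12\sqrt{\eta\ln|A|/L}$ for large $|A|$, and $\varepsilon_{\rm SC}=(1-o(1))\,\varepsilon_{\rm VC}$.*

**Proof:** Keep the notation of the last proof. Let $t_0$ be the least nonnegative integer with $16\,\Sigma_{t_0}\le G\beta$. It does not depend on the labels. Lemma 1(a) gives $\Sigma_u\le|A|e^{-h}=\beta/4$ for even $u\ge\Delta$, so $t_0\le2\Delta$. Since $12^4<2^{15}$, every $\varepsilon\in[0,t_0/\ell]$ satisfies (8).

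If $t_0\ge1$, apply (10) at $t=t_0-1$. With probability at least $1-\beta$, the event $\Omega$ holds and $\ell\varepsilon_{\rm PB}\ge t_0-1$. If $t_0=0$, this inequality is trivial and only $\Omega$ is needed.

On $\Omega$, (9) gives $\mathrm{VC}_{t_0/\ell}\le G\beta$. Lemma 1(a) then gives $\ell\varepsilon_{\rm VC}\le t_0+\sqrt{L\ln G}+2$. Subtracting proves the first claim.

For the second, let $u$ be the least even integer above $\frac14\sqrt{\eta L\ln|A|}$. Since $\ln|A|=O(\ln L)$, we have $2\sqrt L\le u\le\eta L/8$ for large $|A|$. On $\Omega$, lemma 1(b) gives $\mathrm{VC}_{u/\ell}\ge|A|^{1/4-o(1)}>\beta$. Thus $\varepsilon_{\rm VC}\ge u/\ell$, while $G$ stays constant. ■

For comparison, $\mathsf E\max_a|\delta(a,X)|=O(\sqrt{d/L})$ for all labels. To see this, generate $X$ by pairing the objects at random and choosing one from each pair. Then apply the $O(\sqrt{d/\ell})$ bound on Rademacher averages of VC classes (Boucheron et al., 2005, section 3). So at a fixed confidence level the true deviation is $O(L^{-1/2})$, and the SC-bound overestimates it by a factor of order at least $\sqrt{\ln|A|}$. For linear classifiers on points in general position this factor is $\sqrt{\ln L}$.

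## 7 Sharpness for threshold conjunctive rules

Let $L=dH$ be even. Take the objects $ie_j\in\mathbb R^d$, where $1\le i\le H$ and $e_1,\dots,e_d$ are the coordinate vectors. Let $A$ consist of the rules
$$a_\theta(x)=\prod_{j=1}^d[x^j\le\theta^j],\qquad\theta\in\{0,\dots,H\}^d,$$
where square brackets denote an indicator. The rule $a_\theta$ covers $ie_j$ exactly when $i\le\theta^j$. A set of objects is shattered exactly when it has at most one object on each axis, so the VC-dimension is $d$.

With all labels zero, this is a product of monotonic chains. We instead let each label be 1 independently with probability $\eta$.

**Theorem 12** *For these rules and labels the following hold.*

*(a) If $H+1\ge1/\eta$, then $\mathsf E_yN\le(2\eta)^d|A|$ and $\mathsf E_y\sum_aP_a\le(4\eta)^d|A|$.*

*(b) Under (8), with probability at least $1-\beta$,*
$$\mathrm{SC}_\varepsilon\le\frac{2^{14}}\beta(6\eta)^d\,\mathrm{VC}_\varepsilon.$$

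**Proof:** Fix $\theta$. Let $r_j\le\theta^j$ be the length of the initial run of zero labels along $\theta^je_j,(\theta^j-1)e_j,\dots,e_j$. Lowering $\theta^j$ by $r_j$ removes $r_j$ errors and creates none. Hence $r(a_\theta)\ge r_1+\dots+r_d$.

The $r_j$ are independent, and $\mathsf P_y[r_j=s]\le\eta$ for $s<\theta^j$. For $0\le\lambda<1$, with $0^0=1$, it follows that $\mathsf E_y\lambda^{r_j}\le\eta/(1-\lambda)+\lambda^{\theta^j}$. Let $B$ be a box of parameters in which each side contains at least $1/\eta$ integers. Summing along each side and multiplying gives
$$\mathsf E_y\sum_{\theta\in B}\lambda^{r(a_\theta)}\le\Big(\frac{2\eta}{1-\lambda}\Big)^d|B|. \tag{11}$$

(a) An error set is inclusion-minimal exactly when $r(a)=0$. Also $P_a\le\mathsf P[X'_a\subseteq\bar X]\le2^{-r(a)}$. Apply (11) to the whole box with $\lambda=0$ and $\lambda=\frac12$.

(b) Use $t,\Delta,w_a,\Sigma_t$ and $\Omega$ from the proof of theorem 10. Suppose that $\Omega$ holds, and let $m=n(a)\ge\eta L/2$. Given $\ell\,\delta(a,X)=j$, the test errors form a uniformly random $(m+j)/2$-subset of $E_a$. If $j\le\eta L/6$, this subset contains $X'_a$ with probability at most $(2/3)^{r(a)}$.

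Larger values of $j$ contribute little. By (8), $t\le\eta L/24$, and there is an even integer in $[\eta L/10,\eta L/8]$. Lemma 1(a) gives
$$\mathsf P[Y_m>\eta L/6]\le e^{-\eta^2L/100}\,W_t(m)\le\eta^dW_t(m),$$
where the last step uses (8) and $h\ge d\ln2$. Hence, by (9), on $\Omega$ we have
$$\mathrm{SC}_\varepsilon\le16\sum_a(2/3)^{r(a)}w_a+\eta^d\,\mathrm{VC}_\varepsilon. \tag{12}$$

Put $k=\lceil1/\eta\rceil$. By (8), $H+1\ge k$, so $\{0,\dots,H\}$ can be split into intervals containing between $k$ and $2k-1$ integers. The resulting boxes have Hamming diameter at most $2d/\eta\le\Delta$. Within each box the weights therefore differ by a factor of at most 16. Applying (11) with $\lambda=\frac23$ to each box gives
$$\mathsf E_y\sum_a(2/3)^{r(a)}w_a\le16(6\eta)^d\,\Sigma_t.$$
By Markov's inequality, with probability at least $1-\beta/2$ the sum is at most $32\beta^{-1}(6\eta)^d\Sigma_t$. The event $\Omega$ has probability at least $1-\beta/2$, and on it $\Sigma_t\le16\,\mathrm{VC}_\varepsilon$. Substituting into (12) proves (b). ■

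## 8 Conclusion

For $\eta$-noisy labels and equal sample sizes, in the range (8), the SC-bound gains at most a factor $2^{22}\beta^{-1}(100/\eta)^d$ over the VC-bound with probability at least $1-\beta$. Conjunctive rules gain at least $2^{-14}\beta(6\eta)^{-d}$ with the same probability. The dependence on the noise rate and the dimension is thus determined up to the constant in the base. We have not optimized the constants.

The obstruction is that noise leaves a constant fraction of any VC class undominated. It therefore applies to the Pareto bound and, under the hypotheses of proposition 4, to every choice of protective and prohibitive subsets.

These results concern the values of the bounds. They do not contradict the reported usefulness of the SC-bound as a criterion for selecting rules. They show that removing the logarithmic factor on noisy data requires more than inclusions between error sets, for example comparisons of error counts or grouping of similar classifiers.
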